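\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{\LARGE\bf Galerkin Moment Matching for Second-Order Systems\\
with One Real Vector per Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Real Galerkin projection preserves the stability, passivity and physical
form of a mass-spring-damper model. To match the frequency response, the
standard construction uses two real basis vectors per frequency. This paper
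proves that one is enough. Every symmetric positive definite second-order
system with one collocated port and more than $2\nu$ degrees of freedom has
a real Galerkin model with $\nu$ degrees of freedom that is exact at $\nu$
arbitrarily prescribed frequencies. In the worst case, no symmetric positive
definite model of lower order has this property, and with gyroscopic forces
$2\nu$ vectors can be necessary. The proof combines a factorization of the
projection error with a degree argument, and it gives a continuation method
that converges for almost every start. For systems without real poles and
with at least $4\nu$ degrees of freedom, we also obtain a Galerkin model
that interpolates at the mirror images of all $2\nu$ of its own poles, and
is therefore $H_2$-optimal among all models with those poles. The main
result is extended to several ports and illustrated by exact examples.
\end{abstract}

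\section{Introduction}

Damped structures and reciprocal circuits whose sensors are collocated with
their actuators are modeled by
\begin{equation}\label{sys}
\bm\Sigma:\ \begin{cases}
M\ddot x(t)+D\dot x(t)+Kx(t)=Bu(t),\\
y(t)=B^\top\big(c_1\dot x(t)+c_0x(t)\big),
\end{cases}
\end{equation}
where $M,D,K\in\R^{n\times n}$ are symmetric positive definite,
$B\in\R^{n\times p}$, and $c_0,c_1\in\R$. The damping need not be
proportional. The transfer function is $H(s)=(c_1s+c_0)W(s)$, with
\[
W(s)=B^\top P(s)^{-1}B,\qquad P(s)=Ms^2+Ds+K.
\]
The system is asymptotically stable, and it is passive for the velocity
output $(c_0,c_1)=(0,1)$. We call the number $n$ of degrees of freedom its
\emph{order}. For this introduction, let $p=1$.

A Galerkin projection replaces $M,D,K,B$ by $V^\top MV$, $V^\top DV$,
$V^\top KV$, $V^\top B$, where $V$ is real and has full column rank. It
keeps all the properties above. Krylov subspace methods
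\cite{SuCraig,BaiSu,BeattieGugercin} achieve moment matching by putting the
state $P(s_j)^{-1}B$ into the complex span of $V$. At a nonreal point, such
as a frequency $s_j=\ii\omega_j$, the real and the imaginary part must both
be included, see, e.g., \cite{AumannWerner}. Thus $\nu$ frequencies cost
order $2\nu$, and by symmetry the first derivatives are matched as well.
Variants that add one real vector per step exist \cite{Ruhe}, but a real
space of dimension $\nu$ cannot in general contain the $\nu$ complex states,
so the usual interpolation theorem does not apply to it.

Two-sided projections and data-driven realizations
\cite{BeattieGugercin,Schulze} match more distinct points at a given order,
but do not guarantee definite matrices. Likewise, the recent
reciprocity-preserving method of \cite{Abilgazy} may lose stability and
passivity. Interpolation at spectral zeros \cite{Antoulas,BGV} retains
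passivity in first-order form, at points dictated by the system. Positive
real balancing \cite{DRV} gives passive second-order models, but does not
interpolate at prescribed frequencies.

This trade-off is explicit in the second-order time-domain framework of
Cheng and Ionescu \cite{ChengIonescu}, which builds on \cite{Astolfi}. Their
Galerkin model of order $\nu$ is passive and interpolates at $\nu$ points of
the complex plane, that is, at $\nu/2$ frequencies
\cite[Sec.~III-C]{ChengIonescu}. Their two-sided model of order $\nu$
interpolates at $2\nu$ points \cite[Thm.~2]{ChengIonescu}, but it can be
unstable even for \eqref{sys}, see Section~\ref{sec:example}. We ask whether
a single model can have both advantages: \emph{is there a real Galerkin
model of order $\nu$ that interpolates at all $2\nu$ points?}

\paragraph*{Contributions w.r.t.\ earlier work}
We show that the answer is yes for every system \eqref{sys} with $n>2\nu$
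and for any $\nu$ conjugate pairs in the closed right half-plane
(Theorem~\ref{thm:main}). The subspace need not contain any of the states.
The order $\nu$ is minimal in the worst case, and the result fails without
the symmetry of $D$ (Theorem~\ref{thm:sharp}).

The interpolation points may even depend on the reduced model. A known
difficulty for second-order versions of the iterative rational Krylov
algorithm is that a model of order $\nu$ has $2\nu$ poles, while its basis
accommodates only $\nu$ shifts. Existing methods therefore select or
compress the poles \cite{Wyatt,TBG}; see \cite{MBG} for structured
optimality conditions. For systems without real poles, we prove that a
Galerkin model interpolating at all $2\nu$ mirrored poles exists
(Theorem~\ref{thm:h2}).

The closest antecedent known to us is the case $\nu=1$ of
Theorem~\ref{thm:main}. It can be deduced from Brickman's convexity theorem
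\cite{Brickman}, in its version for three real quadratic forms with a
definite combination, applied to $\re P(s_1)$, $\im P(s_1)$ and $BB^\top$.
Also, under Rayleigh damping, a complex Hermitian projection can be
diagonalized and so has a real realization. Neither argument covers several
frequencies with general damping. Our tools are classical: a block inversion
identity, known in the definite case as Khatri's lemma \cite{Khatri}, signed
counts of zeros \cite{Hirsch}, and probability-one homotopies \cite{CMY}.

Section~\ref{sec:prel} recalls Galerkin moment matching.
Section~\ref{sec:main} contains the main result, its sharpness, and an
algorithm. Section~\ref{sec:h2} treats mirrored poles, and
Section~\ref{sec:mimo} treats multiple-input multiple-output (MIMO) systems.
Examples and conclusions follow in Sections~\ref{sec:example}
and~\ref{sec:concl}. The longer proofs are collected in the appendices.

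\paragraph*{Notation}
$A^\top$ is the transpose, also for complex $A$; $A^*$ is the conjugate
transpose; and $\ran A$ is the range. The $e_j$ are the standard unit
vectors, and $\mathbb T$ is the unit circle. For a function $h$ we put
$h^\sharp(s)=\overline{h(\bar s)}$, entrywise. For a polynomial $\chi$ and a
holomorphic $h$, we write $\chi\mid h$ if $h/\chi$ is holomorphic.

\section{Preliminaries}\label{sec:prel}

This section recalls the standard matching result in the form needed later.

\subsection{Galerkin Moment Matching for Second-Order Systems}

The admissible interpolation points form the set
\[
\cD=\{s\in\C:\ v^*P(s)v\neq0\ \text{ for all } v\in\C^n\setminus\{0\}\}.
\]
It is open and closed under conjugation. It contains the closed right
half-plane, because $v^*P(s)v$ is a quadratic polynomial with positive
coefficients.

For a subspace $\cV\subseteq\R^n$ with a real basis $V$, let
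\[
R_\cV(s)=V\big(V^\top P(s)V\big)^{-1}V^\top,\qquad W_\cV=B^\top R_\cV B.
\]
These functions are holomorphic on $\cD$, independent of the basis, and
continuous in $\cV$. The Galerkin model $\bm\Sigma_\cV$ is again of the form
\eqref{sys}, with transfer function $H_\cV=(c_1s+c_0)W_\cV$. Its poles lie
outside $\cD$, and it inherits every inequality
$\alpha_2M+\alpha_1D+\alpha_0K\geq0$ that $\bm\Sigma$ satisfies.

\begin{defn}\label{def:match}
Let $\chi(s)=\prod_{j=1}^\nu(s-s_j)$, where $s_j\in\cD$ and repetitions are
allowed. The model $\bm\Sigma_\cV$ \emph{matches the $2\nu$ moments at
$\chi\chi^\sharp$} if $\chi\chi^\sharp\mid W-W_\cV$ on $\cD$.
\end{defn}

In the language of \cite{ChengIonescu}, this is moment matching at
$\sigma(S)$ for a real signal generator $S$ of size $2\nu$ with
$\det(sI-S)=\chi\chi^\sharp$. If $s_j=\ii\omega_j$, then $\bm\Sigma$ and
$\bm\Sigma_\cV$ have the same steady-state output for every input composed
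of sinusoids with frequencies $\omega_1,\dots,\omega_\nu$.

For $h$ holomorphic on $\cD$, define
\[
[h]_\chi=\left(\frac1{2\pi\ii}\oint\frac{s^lh(s)}{\chi(s)}\,
\mathrm ds\right)_{l=0,\dots,\nu-1},
\]
where the contour consists of small circles around the roots of $\chi$. Then
$[h]_\chi=0$ if and only if $\chi\mid h$. The expression is linear in $h$,
smooth in the coefficients of $\chi$, and jointly continuous in $(\chi,h)$
for locally uniform convergence of $h$. Put $X(s)=P(s)^{-1}B$ and
\[
\Pi_\chi=\begin{bmatrix}\re\,[X]_\chi&\im\,[X]_\chi\end{bmatrix}
\in\R^{n\times2p\nu}.
\]
For distinct roots, $\ran\Pi_\chi$ is spanned by the real and imaginary
parts of the columns of the $X(s_j)$. If $p=1$ and $\chi,\chi^\sharp$ are
coprime, it is the range of the solution of $M\Pi S^2+D\Pi S+K\Pi=BL$, with
$(L,S)$ observable, used in \cite{ChengIonescu}.

\begin{lem}[cf.\ \cite{BeattieGugercin}]\label{lem:krylov}
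If $\cV\supseteq\ran\Pi_\chi$, then $\bm\Sigma_\cV$ matches the moments at
$\chi\chi^\sharp$.
\end{lem}
\begin{proof}
Let $N$ be the orthogonal projector onto $\cV^\perp$. The complex symmetric
matrix $P-PR_\cV P$ annihilates $\cV$, so
\begin{equation}\label{eq:quad}
W-W_\cV=(NX)^\top(P-PR_\cV P)(NX).
\end{equation}
Since $N[X]_\chi=0$, we have $\chi\mid NX$. Since $(NX)^\sharp=NX$, we also
have $\chi^\sharp\mid NX$. Use one divisor in each outer factor.
\end{proof}

\begin{rem}\label{rem:real}
Let $p=1$. If $s$ is real and $P(s)>0$, then $P-PR_\cV P$ is positive
semidefinite with kernel $\cV$. Hence $W(s)\geq W_\cV(s)$, with equality
only if $X(s)\in\cV$. In particular, a Galerkin model can interpolate at a
point $s\geq0$ only to even order. The form $\chi\chi^\sharp$ in
Definition~\ref{def:match} is therefore no restriction in the closed right
half-plane.
\end{rem}

\section{Moment Matching With One Real Vector per Frequency}\label{sec:main}

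We start from the model of Lemma~\ref{lem:krylov} and remove degrees of
freedom two at a time, without losing any of the prescribed moments.

\subsection{Removing Two Degrees of Freedom}

Call $z\in\C^n$ a \emph{frame in $\cV$} if $\re z$ and $\im z$ are
orthonormal vectors of $\cV$. Removing their span leaves
\[
\cV\ominus z=\{v\in\cV:\ v^\top z=0\}.
\]
The error caused by this step splits into two conjugate factors.

\begin{lem}\label{lem:factor}
Let $z$ be a frame in $\cV$, with $\dim\cV\geq3$. For each $s\in\cD$ there
is exactly one $\kappa(s)$ with $|\kappa(s)|<1$ such that
$q(s)=z+\kappa(s)\bar z$ satisfies
\[
q(s)^\top R_\cV(s)\,q(s)=0 .
\]
The $\C^p$-valued function $\phi=\phi_{\cV,z}=B^\top R_\cV q$ has the
following properties.
\begin{enumerate}
\item It is holomorphic in $s\in\cD$ and smooth in $(s,\cV,z)$.
\item $\phi_{\cV,tz}=t\,\phi_{\cV,z}$ for all $t\in\mathbb T$.
\item The function $\gamma=q^\top R_\cV q^\sharp$ has no zeros in $\cD$, and
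\begin{equation}\label{eq:factor}
W_\cV-W_{\cV\ominus z}
=\frac{\phi\,(\phi^\sharp)^\top+\phi^\sharp\phi^\top}{\gamma}.
\end{equation}
\end{enumerate}
In particular, $[\phi_{\cV,z}]_\chi=0$ implies
$\chi\chi^\sharp\mid W_\cV-W_{\cV\ominus z}$.
\end{lem}

See Appendix~\ref{app:factor} for the proof. The error itself is unchanged
when the frame is rotated, whereas its factor $\phi$ rotates with the frame.
This forces $[\phi]_\chi$ to have a zero, by a statement of Borsuk--Ulam
type. We formulate it for several frames and with an additional fixed-point
equation, as required in Section~\ref{sec:h2}.

\begin{lem}\label{lem:zero}
Let $m=r+2k$ with $r,k\geq1$, and let $d\geq0$. Let $\mathcal Z$ be the set
of all $(z_1,\dots,z_k)\in(\C^m)^k$ whose $2k$ real and imaginary parts are
orthonormal. Consider continuous maps
\[
f_1,\dots,f_k:\R^d\times\mathcal Z\to\C^r,\qquad
g:\R^d\times\mathcal Z\to\R^d,
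\]
with $g$ bounded. Suppose that, for every $t\in\mathbb T^k$, replacing
$(z_1,\dots,z_k)$ by $(t_1z_1,\dots,t_kz_k)$ multiplies $f_j$ by $t_j$ and
leaves $g$ unchanged. Then there is a point $(\xi,z_1,\dots,z_k)$ at which
$g=\xi$ and $f_1=\dots=f_k=0$.
\end{lem}

The proof, in Appendix~\ref{app:zero}, is an Euler number computation.

\subsection{Stable and Passive Models of Order $\nu$}

Combining the three lemmas gives the main result.

\begin{thm}\label{thm:main}
Consider \eqref{sys} with $p=1$, and let $\chi$ be monic of degree $\nu<n$
with roots in $\cD$. Assume that $n>2\nu$ or that $n-\nu$ is even. Then
there is a subspace $\cV\subset\R^n$ of dimension $\nu$ such that
$\bm\Sigma_\cV$ matches the $2\nu$ moments at $\chi\chi^\sharp$. This model
has real symmetric positive definite mass, damping and stiffness matrices.
It is asymptotically stable, and passive for the velocity output.
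\end{thm}
\begin{proof}
If $n>2\nu$, choose $\cV\supseteq\ran\Pi_\chi$ of dimension $2\nu$ or
$2\nu+1$, whichever has the parity of $\nu$. Otherwise choose $\cV=\R^n$. By
Lemma~\ref{lem:krylov}, $\bm\Sigma_\cV$ matches the moments, and
$\dim\cV-\nu$ is even.

Suppose $\dim\cV\geq\nu+2$, and let $T$ have $\nu+2$ orthonormal columns in
$\cV$. For frames $z$ in $\R^{\nu+2}$, put
$f_1(z)=[\phi_{\cV,Tz}]_\chi\in\C^\nu$. By Lemma~\ref{lem:factor}, this map
satisfies the hypotheses of Lemma~\ref{lem:zero} with $k=1$, $d=0$ and
$r=\nu$. It therefore has a zero $z$, and the model on $\cV\ominus Tz$ still
matches the moments. Repeat until the dimension is $\nu$. The remaining
assertions hold for every Galerkin model.
\end{proof}

\begin{rem}\label{rem:parity}
The condition $n>2\nu$ says that there are fewer moments than degrees of
freedom. Some condition is necessary. If $n=\nu+1$, then $\cV=w^\perp$ for a
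real $w$, and identity \eqref{eq:khatri} below gives
$W-W_\cV=(w^\top X)^2/(w^\top P^{-1}w)$. Matching at $\nu$ distinct
frequencies then requires $w^\top\Pi_\chi=0$, which is impossible when
$\Pi_\chi$ has rank $n$.
\end{rem}

\subsection{Minimality of the Order and the Role of Symmetry}

The order cannot be lowered, even by models that are not projections.
Moreover, the gain of a factor two can disappear when $D$ has a
skew-symmetric, i.e., gyroscopic, part.

\begin{thm}\label{thm:sharp}
Fix $0<\omega_1<\dots<\omega_\nu$.
\begin{enumerate}
\item Let $p\geq1$ and $n\geq p\nu$. There is a nonempty open set of systems
\eqref{sys} with the following property. If
$F_0,F_1,F_2\in\R^{r\times r}$ are symmetric positive definite,
$G\in\R^{r\times p}$, and $G^\top(F_2s^2+F_1s+F_0)^{-1}G$ equals $W(s)$ at
$s=\ii\omega_1,\dots,\ii\omega_\nu$, then $r\geq p\nu$.
\item Let $p=1$ and $n\geq2\nu$. There is a system with symmetric $M,K>0$
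and nonsymmetric $D$, with $D+D^\top>0$, such that every real subspace
satisfying $W_\cV(\ii\omega_j)=W(\ii\omega_j)$ for all $j$ has dimension at
least $2\nu$.
\end{enumerate}
\end{thm}

Both statements are proved in Appendix~\ref{app:sharp}.

\subsection{Computing the Subspace}

Let $p=1$. Frames in $\R^{\nu+2}$, taken up to a factor in $\mathbb T$, are
the points of the quadric $\mathcal Q=\{z^\top z=0\}$ in
$\C\mathrm P^{\nu+1}$. Each step in the proof of Theorem~\ref{thm:main} is
thus a system of $2\nu$ real equations in $2\nu$ real unknowns. It can be
solved by continuation from a scalar quadratic equation.

\begin{pro}\label{pro:path}
Let $\cV$ and $T$ be as in the proof of Theorem~\ref{thm:main}. For almost
every $A\in\C^{\nu\times(\nu+2)}$, the equation
\begin{equation}\label{eq:homotopy}
(1-\tau)Az+\tau\,[\phi_{\cV,Tz}]_\chi=0
\end{equation}
has exactly two solutions in $\mathcal Q$ at $\tau=0$. Each is the initial
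point of a smooth curve of solutions in $\mathcal Q\times[0,1)$ that has
finite length and converges to a solution at $\tau=1$.
\end{pro}

The proof is in Appendix~\ref{app:path}, and Algorithm~\ref{alg} lists the
resulting procedure. It needs the same $\nu$ complex linear solves of size
$n$ as the standard method. After the first projection, the continuation
involves only matrices of size at most $2\nu+1$. The curves should be
followed by arc length, since $\tau$ need not be monotone along them.

\begin{algorithm}[t]
\caption{Galerkin model of order $\nu$ matching $2\nu$ moments}\label{alg}
\begin{algorithmic}[1]
\REQUIRE System \eqref{sys} with $p=1$, $n>2\nu$; points
$s_1,\dots,s_\nu\in\cD$.
\STATE Project onto $\cV\supseteq\ran\Pi_\chi$ of dimension
$\nu+2\lceil\nu/2\rceil$.
\WHILE{$\dim\cV>\nu$}
\STATE Choose $T$ in $\cV$ and a complex Gaussian matrix $A$.
\STATE Solve $z^\top z=0$ on the two-dimensional space $\ker A$.
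\STATE Follow \eqref{eq:homotopy} to $\tau=1$ and set
$\cV\leftarrow\cV\ominus Tz$.
\ENDWHILE
\RETURN $\bm\Sigma_\cV$.
\end{algorithmic}
\end{algorithm}

\section{Moment Matching at the Mirrored Reduced Poles}\label{sec:h2}

A stable model is the best $H_2$ approximation with its poles exactly when
it interpolates at their mirror images \cite{GAB}. This property is also
called $H_2$ pseudo-optimality \cite{Seiwald}. For a second-order model of
order $\nu$ it amounts to $2\nu$ conditions, which is the number supplied by
Theorem~\ref{thm:main}. However, the points now depend on the unknown
subspace, so all the frames have to be found simultaneously.

Let $\Delta_\cV(s)$ be the monic multiple of $\det(V^\top P(s)V)$. Poles are
understood as zeros of $\det P$ and of $\Delta_\cV$, respectively.

\begin{thm}\label{thm:h2}
Consider \eqref{sys} with $p=1$ and without real poles. Let $1\leq\nu<n$,
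and assume that $n\geq4\nu$ or that $n-\nu$ is even. Then there is a
subspace $\cV\subset\R^n$ of dimension $\nu$ with the following properties.
\begin{enumerate}
\item $\Delta_\cV(-s)\mid W-W_\cV$. That is, $\bm\Sigma_\cV$ interpolates at
the mirror images of all its $2\nu$ poles, with multiplicities.
\item For all $c_0,c_1$, the function $H_\cV$ is the best $H_2$
approximation of $H$ among all real strictly proper rational functions with
denominator $\Delta_\cV$, and
\[
\|H-H_\cV\|_{H_2}^2=\|H\|_{H_2}^2-\|H_\cV\|_{H_2}^2 .
\]
\end{enumerate}
\end{thm}

The proof is given in Appendix~\ref{app:h2}. The theorem makes no claim that
the poles themselves are optimally placed.

\begin{rem}
The hypothesis on real poles cannot be dropped. Let $\nu=1$, $M=I$ and
$D=cI$ with $c^2>4\|K\|$, and let $B\neq0$ not be an eigenvector of $K$.
Every Galerkin model of order one has two distinct real poles $-s_1,-s_2$.
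By Remark~\ref{rem:real}, interpolation at $s_1$ and $s_2$ would make the
two vectors $(K+(s_j^2+cs_j)I)^{-1}B$ parallel. Then $B$ would be an
eigenvector of $K$.
\end{rem}

\section{Moment Matching for MIMO Second-Order Systems}\label{sec:mimo}

By \eqref{eq:factor}, the whole $p\times p$ error vanishes as soon as one
vector in $\C^p$ does. This yields the MIMO result, in which part of the
subspace may also be prescribed.

\begin{thm}\label{thm:mimo}
Consider \eqref{sys} with $p\geq1$. Let $\chi$ be monic of degree $\nu$ with
roots in $\cD$, and let $\mathcal U\subset\R^n$ be a subspace of dimension
$r_0\geq0$. Put $r=r_0+p\nu$. Assume that $n>r_0+2p\nu$ or that $n-r$ is
even and nonnegative. Then there is a real subspace
$\cV\supseteq\mathcal U$ of dimension $r$ such that $\chi\chi^\sharp$
divides every entry of $W-W_\cV$.
\end{thm}
\begin{proof}
The assumption on $n$ provides $\cV\supseteq\mathcal U+\ran\Pi_\chi$ with
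$\dim\cV-r$ even and nonnegative. It matches the moments by
Lemma~\ref{lem:krylov}. If $\dim\cV>r$, let $T$ have $r+2$ orthonormal
columns in $\cV$, and let $U$ be a real basis of $\mathcal U$. By
Lemma~\ref{lem:zero}, the map
\[
f_1(z)=\big([\phi_{\cV,Tz}]_\chi,\ U^\top Tz\big)\in\C^{p\nu}\times\C^{r_0}
\]
has a zero. For this $z$, the space $\cV\ominus Tz$ contains $\mathcal U$,
and it matches the moments by Lemma~\ref{lem:factor}. Repeat until the
dimension is $r$.
\end{proof}

For $r_0=0$, the order $p\nu$ is minimal in the worst case by
Theorem~\ref{thm:sharp}. For $r_0>0$, the theorem says that a given Galerkin
model, such as a modal truncation, can be made exact at $\nu$ frequencies by
adding $p\nu$ real vectors. The usual error bound for $\mathcal U$ is
retained at all other points. Indeed, let
$\delta(s)=\min_{\|v\|=1}|v^*P(s)v|$, and let $N_{\mathcal U}$ be the
orthogonal projector onto $\mathcal U^\perp$. Then $\|R_\cV\|\leq1/\delta$,
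so \eqref{eq:quad} gives
\[
\|W-W_\cV\|\leq\big(\|P\|+\|P\|^2/\delta\big)\,\|N_{\mathcal U}X\|^2
\quad\text{on }\cD .
\]

\section{Examples}\label{sec:example}

Both examples have $n=4$, $p=1$, $\nu=2$ and the frequencies $\omega=1,2$.
Their parameters were chosen so that they can be checked by hand.

\paragraph*{An unstable two-sided model}
Let $B=(2,1,3,0)^\top$ and $P=\diag(a_1,a_2,a_3,a_4)$, where
\[
a_1=a_4=s^2+s+1,\quad a_2=s^2+s+2,\quad a_3=s^2+3s+1 .
\]
Take the two-sided model of \cite[Thm.~2]{ChengIonescu} with
$\sigma(S)=\{\pm\ii\}$ and $\sigma(Q)=\{\pm2\ii\}$. Its right and left
spaces are spanned by the real and imaginary parts of $X(\ii)$ and
$X(2\ii)$, respectively. By the Cauchy--Binet formula, its poles are the
zeros of
\begin{multline*}
\sum_{j<l}\im\big(\overline{X_j(\ii)}X_l(\ii)\big)
\im\big(\overline{X_j(2\ii)}X_l(2\ii)\big)\,a_ja_l\\
=\frac{a_1a_2}{26}-\frac{a_2a_3}{40}
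=\frac{(s^2+s+2)(7s^2-19s+7)}{520}.
\end{multline*}
Two of these poles are positive. By Theorem~\ref{thm:main}, a stable
Galerkin model of the same order matches the same four moments.

\paragraph*{An explicit Galerkin model}
Let $M=\diag(1,1,\frac{13}6,1)$, $B=(1,1,0,0)^\top$, and
\[
D=\left[\begin{smallmatrix}1&0&0&0\\0&1&0&-1\\0&0&4/3&0\\0&-1&0&2
\end{smallmatrix}\right],\qquad
K=\left[\begin{smallmatrix}2&0&-2&0\\0&1&0&0\\-2&0&13/6&0\\0&0&0&8/3
\end{smallmatrix}\right].
\]
Mass 3 is attached to mass 1 by a spring, and mass 4 is attached to mass 2
by a damper. The states are
\[
X(\ii)=\frac1{34}\left[\begin{smallmatrix}2-8\ii\\15-43\ii\\-12-3\ii\\15-9\ii
\end{smallmatrix}\right],\quad
X(2\ii)=\frac1{572}\left[\begin{smallmatrix}-119-179\ii\\-156-52\ii\\
12+60\ii\\-78\end{smallmatrix}\right].
\]
Their real and imaginary parts span $\R^4$, so the standard Galerkin
construction achieves no reduction. Nevertheless,
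$\cV=\operatorname{span}(e_1,e_2)$ gives
\[
W_\cV(s)=\frac1{s^2+s+2}+\frac1{s^2+s+1},
\]
and $W$ and $W_\cV$ both equal $(1-3\ii)/2$ at $s=\ii$ and
$-(25+21\ii)/52$ at $s=2\ii$. Clamping only mass 3, or only mass 4, changes
the response at both frequencies. When both are clamped, the two errors
cancel.

\section{Conclusion}\label{sec:concl}

For reciprocal second-order systems with collocated ports, Galerkin moment
matching requires one real vector per frequency and port. This is half the
standard count, and it is optimal in the worst case. For one port, the
$2\nu$ conditions of two-sided matching at $\nu$ conjugate pairs are thus
compatible with positive definite mass, damping and stiffness matrices of
size $\nu$. If the system has no real poles, the points can be the mirror
images of the reduced poles.

Several questions are left open. For odd $n-\nu$, we have not decided the
range $\nu+3\leq n\leq2\nu$ in Theorem~\ref{thm:main} or the range $n<4\nu$
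in Theorem~\ref{thm:h2}. The factorization does not cover noncollocated
outputs. Finally, Proposition~\ref{pro:path} gives convergence but no
complexity bound, and Algorithm~\ref{alg} has not been tested numerically.

\appendices

\section{Proof of Lemma \ref{lem:factor}}\label{app:factor}

Passing to an orthonormal basis of $\cV$, we may assume that $\cV=\R^n$ and
$R_\cV=P^{-1}$. The property $v^*P(s)v\neq0$ for $s\in\cD$ and $v\neq0$ is
preserved.

Fix $s\in\cD$. With $w=P^{-1}v$ we have $v^*P^{-1}v=\overline{w^*Pw}$, so
the numerical range of $P^{-1}$ does not contain $0$. It is compact and
convex by the Toeplitz--Hausdorff theorem. Hence there is a real $\theta$
such that $\re(\mathrm e^{\ii\theta}v^*P^{-1}v)>0$ for all $v\neq0$. For
$\tau\in[0,1]$, consider the polynomial
\[
\psi_\tau(\kappa)=(z+\kappa\bar z)^\top
\big((1-\tau)I+\tau\mathrm e^{\ii\theta}P^{-1}\big)(z+\kappa\bar z).
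\]
If $\kappa=\mathrm e^{2\ii\alpha}$ with $\alpha$ real, then
$z+\kappa\bar z=2\mathrm e^{\ii\alpha}\re(\mathrm e^{-\ii\alpha}z)$ is a
nonzero multiple of a real unit vector. So $\psi_\tau$ has no zero on
$\mathbb T$. Since $z^\top z=0$ and $z^\top\bar z=2$, we have
$\psi_0(\kappa)=4\kappa$. By the argument principle, $\psi_1$ has exactly
one zero in the unit disc, and this zero is simple.

Statement 1) follows from uniqueness and the implicit function theorem.
Statement 2) follows from uniqueness and the identity
$tq=tz+(t^2\kappa)\overline{tz}$.

For statement 3), let $V$ be a real basis of a subspace, and let $U$ be a
complex basis of $\ker V^\top$. Then $U^\top P^{-1}U$ is invertible. Indeed,
$U=U_0C$ with $U_0$ real and $C$ invertible, and the numerical range of
$U_0^\top P^{-1}U_0$ does not contain $0$. We claim that
\begin{multline}\label{eq:khatri}
P^{-1}-V(V^\top PV)^{-1}V^\top\\
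=P^{-1}U(U^\top P^{-1}U)^{-1}U^\top P^{-1}.
\end{multline}
Both sides annihilate $PV$ and map $U$ to $P^{-1}U$. The square matrix
$[\,PV\ \ U\,]$ is invertible, because $V^\top U=0$ and $V^\top PV$ is
invertible. This proves \eqref{eq:khatri}.

Now let $\ran V=\R^n\ominus z$. Since $|\kappa\kappa^\sharp|<1$, the vectors
$q=z+\kappa\bar z$ and $q^\sharp=\bar z+\kappa^\sharp z$ form a basis $U$ of
$\ker V^\top$. As $P^\sharp=P$, the identity $q^\top P^{-1}q=0$ also holds
for $q^\sharp$. Therefore
\[
U^\top P^{-1}U=\begin{bmatrix}0&\gamma\\\gamma&0\end{bmatrix},\qquad
B^\top P^{-1}U=\begin{bmatrix}\phi&\phi^\sharp\end{bmatrix}.
\]
Invertibility gives $\gamma\neq0$, and \eqref{eq:khatri} gives
\eqref{eq:factor}. The final assertion holds because $\chi\mid\phi$ implies
$\chi^\sharp\mid\phi^\sharp$.

\section{Proof of Lemma \ref{lem:zero}}\label{app:zero}

We use the following standard fact, see \cite[Ch.~5]{Hirsch}. Consider an
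oriented vector bundle over an oriented manifold whose dimension equals the
rank of the bundle. A continuous section with compact zero set has an
intersection number with the zero section. This number is the sum of the
indices $\pm1$ if all zeros are nondegenerate. It is invariant under
homotopies whose zeros stay in a compact set.

\emph{The manifold.} Let $\mathcal F_j$ be the space of the first $j$ frames
modulo $\mathbb T^j$, so that $\mathcal F_k=\mathcal Z/\mathbb T^k$. The
fiber of $\mathcal F_j\to\mathcal F_{j-1}$ consists of the frames, modulo
$\mathbb T$, in a real Euclidean space of dimension $m-2j+2$. It is the
projective quadric $\{z^\top z=0\}$ in the complexification of that space, a
compact complex manifold of dimension $m-2j$. The complex orientations of
the successive fibers orient the compact manifold $\mathcal F_k$, whose real
dimension is $2\sum_j(m-2j)$.

\emph{The bundle.} Since $r\leq m-2j$, we may append zero components and
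regard $f_j$ as $\C^{m-2j}$-valued. For each $\xi$, the map
$f=(f_1,\dots,f_k)$ is then a section of
\[
\mathcal E=\Big(\mathcal Z\times\textstyle\bigoplus_{j=1}^k\C^{m-2j}\Big)
\big/\,\mathbb T^k\ \longrightarrow\ \mathcal F_k,
\]
where $t_j$ acts on the $j$th summand by multiplication. This is a complex,
hence oriented, bundle of real rank $\dim\mathcal F_k$.

\emph{A reference section.} Let $f_j^0$ consist of the last $m-2j$
coordinates of $z_j$. At a zero of $f^0$, the frame $z_j$ lies in the span
of $e_1,\dots,e_{2j}$. By induction and orthogonality,
$z_j=e_{2j-1}\pm\ii e_{2j}$ modulo $\mathbb T$. So there are exactly $2^k$
zeros.

The component $f_j^0$ is pulled back from $\mathcal F_j$. At a zero, the
differential of $f^0$ is therefore block triangular with respect to the
successive fibers. The $j$th fiber is the quadric in the span of
$e_{2j-1},\dots,e_m$. On it, the last $m-2j$ coordinates divided by
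coordinate $2j-1$ form a holomorphic chart around the zero. In this chart,
$f_j^0$ is the identity map times a nonvanishing scalar function. Each
diagonal block is thus complex linear and invertible, and every zero has
index $+1$.

\emph{The homotopy.} Over $\R^d\times\mathcal F_k$, consider the sections
\[
\big(\xi-\tau g,\ (1-\tau)f^0+\tau f\big),\qquad\tau\in[0,1],
\]
of $\R^d\oplus\mathcal E$. Since $g$ is bounded, their zeros stay in a
compact set. The intersection number at $\tau=0$ is $2^k\neq0$. Hence the
section at $\tau=1$ has a zero.

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\emph{Statement 1).} Write $W_j=W(\ii\omega_j)$. For $0<\varepsilon<1/2$,
consider the open set of systems with $\|W_j+I\|<\varepsilon$ for all $j$.
It is nonempty. Indeed, for small $\eta>0$ the function
\[
W(s)=\sum_{j=1}^\nu\frac{\eta}{s^2+\eta^2s+\omega_j^2-\eta}\,I_p
\]
comes from a diagonal system \eqref{sys} of order $p\nu$, and $W_j\to-I$ as
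$\eta\to0$. For $n>p\nu$, append uncoupled masses that are not driven.

Suppose that $\widehat P(s)=F_2s^2+F_1s+F_0$ and $G$ interpolate the $W_j$.
Put $Y_j=\widehat P(\ii\omega_j)^{-1}G$ and
\[
M_{jl}=Y_j^*F_2Y_l,\quad D_{jl}=Y_j^*F_1Y_l,\quad K_{jl}=Y_j^*F_0Y_l .
\]
Evaluating $Y_j^*\widehat P(\ii\omega_l)Y_l$ and
$Y_j^*\widehat P(\ii\omega_j)^*Y_l$ gives
\begin{align*}
K_{jl}-\omega_l^2M_{jl}+\ii\omega_lD_{jl}&=W_j^*,\\
K_{jl}-\omega_j^2M_{jl}-\ii\omega_jD_{jl}&=W_l .
\end{align*}
For $j=l$, the difference of these equations yields
$\|D_{jj}\|\leq\varepsilon/\omega_j$. Their sum, together with
$K_{jj}\geq0$, yields $M_{jj}\geq I/(2\omega_j^2)$. Since $F_1>0$, the
Cauchy--Schwarz inequality gives $\|D_{jl}\|\leq\varepsilon/\omega_1$ for
all $j,l$. For $j\neq l$, the difference now yields
\[
\|M_{jl}\|\leq
\frac{2(1+\omega_\nu/\omega_1)}{|\omega_j^2-\omega_l^2|}\,\varepsilon .
\]
So the block matrix $(M_{jl})$ of size $p\nu$ is positive definite once
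$\varepsilon$ is below a bound that depends only on the frequencies. This
matrix equals $Y^*F_2Y$ with $Y=[\,Y_1\ \cdots\ Y_\nu\,]$, so its rank is at
most $r$. Hence $r\geq p\nu$.

\emph{Statement 2).} Let $B=e_1$, and let $J$ be a real skew-symmetric
tridiagonal matrix with nonzero off-diagonal entries and
$\|J\|<1/\omega_\nu$. For $\varepsilon\geq0$, put
\[
M=\varepsilon I,\qquad D=J+\varepsilon I,\qquad K=I .
\]
First let $\varepsilon=0$. The $2\nu$ vectors
$X(\pm\ii\omega_j)=(I\pm\ii\omega_jJ)^{-1}B$ are linearly independent.
Otherwise, clearing denominators would give a nonzero polynomial $\rho$ of
degree less than $2\nu\leq n$ with $\rho(J)B=0$, whereas
$B,JB,\dots,J^{n-1}B$ are independent.

At $s=\ii\omega_j$, the matrix $P$ is Hermitian positive definite, and
\[
W-W_\cV=(X-R_\cV B)^*P\,(X-R_\cV B).
\]
This vanishes only if the real and imaginary parts of $X(\ii\omega_j)$ lie
in $\cV$. Consequently $\sum_j|W(\ii\omega_j)-W_\cV(\ii\omega_j)|$ is
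positive on the compact set of all real subspaces of dimension less than
$2\nu$. The sum is jointly continuous in $(\varepsilon,\cV)$ near
$\varepsilon=0$. It therefore remains positive on that set for small
$\varepsilon>0$, which gives the required system.

\section{Proof of Proposition \ref{pro:path}}\label{app:path}

The left-hand side of \eqref{eq:homotopy} is a smooth section of the bundle
of Appendix~\ref{app:zero} with $k=1$. For almost every $A$, the kernel of
$A$ is a projective line that meets $\mathcal Q$ transversally in two
points. In a holomorphic chart, $Az$ is a holomorphic map times a
nonvanishing scalar function. Hence both points have index $+1$.

For fixed $z$ and $\tau<1$, the left-hand side is an affine function of $A$
onto $\C^\nu$. By the parametric transversality theorem, for almost every
$A$ the solution set in $\mathcal Q\times[0,1)$ is a smooth one-dimensional
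manifold. It is closed in $\mathcal Q\times[0,1)$, and its boundary consists
of the two points above. The ends of a compact arc joining them would have
opposite indices. So each of them is the initial point of a noncompact
component, which is a half-open arc.

The entries of $[\phi_{\cV,Tz}]_\chi$ are fixed linear combinations of
values and $s$-derivatives of $\phi$ at the points $s_j$. They are rational
in $z$, $\bar z$ and the $\kappa(s_j)$, and each $\kappa(s_j)$ is the root
of a quadratic equation selected by an inequality. The solution set is
therefore semialgebraic when $\mathcal Q$ is embedded by $z\mapsto zz^*$. A
bounded semialgebraic curve has finite length, so each of the two arcs has a
limit. If $\tau<1$ at the limit, the limit would belong to the component and
make it compact. Thus $\tau=1$ there, and the limit solves
\eqref{eq:homotopy} by continuity.

\section{Proof of Theorem \ref{thm:h2}}\label{app:h2}

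Since $P(0)>0$ and $\det P$ has no real zeros, $P(s)>0$ for every real $s$.
So no Galerkin model has a real pole. If $\dim\cV=\nu$, then $\Delta_\cV$
has exactly $\nu$ roots $\lambda_j$ with $\im\lambda_j>0$, and they satisfy
$\re\lambda_j<0$. Define
\[
\Phi(\cV)=\textstyle\prod_{j=1}^\nu(s+\bar\lambda_j),\qquad\text{so that}
\quad\Phi(\cV)\Phi(\cV)^\sharp=\Delta_\cV(-s).
\]
Let $\mathcal X$ be the set of monic polynomials of degree $\nu$ with roots
in the open first quadrant. It is an open subset of $\C^\nu$. Applying a
homeomorphism of the quadrant onto $\C$ to each root shows that $\mathcal X$
is homeomorphic to $\R^{2\nu}$. The map $\Phi$ is continuous from the real
Grassmannian to $\mathcal X$, so its image is compact.

\emph{Step 1: a simultaneous choice of frames.} Let $m=\nu+2k$ with
$k\geq1$, and let $T:\mathcal X\to\R^{n\times m}$ be continuous with
orthonormal columns. For $\chi\in\mathcal X$ and
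$(z_1,\dots,z_k)\in\mathcal Z$, put
\begin{gather*}
\cV_0=\ran T(\chi),\qquad\cV_j=\cV_{j-1}\ominus T(\chi)z_j,\\
f_j=[\phi_{\cV_{j-1},\,T(\chi)z_j}]_\chi,\qquad g=\Phi(\cV_k).
\end{gather*}
The spaces $\cV_j$ are unchanged by the action of $\mathbb T^k$. By
Lemma~\ref{lem:factor}, the hypotheses of Lemma~\ref{lem:zero} hold with
$r=\nu$ and $\R^d\cong\mathcal X$. At the resulting point, sum
\eqref{eq:factor} over the $k$ steps. This gives $\chi$ and $\cV=\cV_k$ with
\begin{equation}\label{eq:fixed}
\chi=\Phi(\cV),\qquad\chi\chi^\sharp\mid W_{\ran T(\chi)}-W_\cV .
\end{equation}
If $n-\nu$ is even, the choice $T=I_n$ proves statement 1).

\emph{Step 2: odd $n-\nu$ and $n\geq4\nu$.} The matrices in
$\R^{n\times2\nu}$ of rank less than $2\nu$ form a finite union of manifolds
of codimension at least $n-2\nu+1$. This exceeds $\dim\mathcal X=2\nu$, and
$\Pi_\chi$ is smooth in $\chi$. By Sard's theorem, for almost every constant
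matrix $E$, the matrix $\Pi_\chi+E$ has rank $2\nu$ for all
$\chi\in\mathcal X$.

For such an $E$, the spaces $\ker(\Pi_\chi+E)^\top$ form a vector bundle of
positive rank over $\mathcal X$. Vector bundles over the contractible space
$\mathcal X$ are trivial. Hence this bundle has a continuous unit section
$w(\chi)$, and $w(\chi)^\perp$ has a continuous orthonormal basis $T(\chi)$.
Step 1 applies with $m=n-1$.

Carry this out for a sequence $E_l\to0$. We obtain subspaces $\cV_l$,
polynomials $\chi_l=\Phi(\cV_l)$ and unit vectors $w_l$ such that, by
\eqref{eq:fixed},
\[
w_l^\top(\Pi_{\chi_l}+E_l)=0,\qquad
[W_{w_l^\perp}-W_{\cV_l}]_{\chi_l\chi_l^\sharp}=0 .
\]
Along a subsequence, $\cV_l\to\cV$ and $w_l\to w$, and then
$\chi_l\to\chi=\Phi(\cV)$. In the limit, $w^\top\Pi_\chi=0$ and
$\chi\chi^\sharp\mid W_{w^\perp}-W_\cV$. By Lemma~\ref{lem:krylov}, also
$\chi\chi^\sharp\mid W-W_{w^\perp}$. This proves statement 1).

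\emph{Step 3: orthogonality.} Let $\rho$ be a real polynomial of degree less
than $2\nu$. Then
\[
\Big\langle H-H_\cV,\frac\rho{\Delta_\cV}\Big\rangle
=\frac1{2\pi\ii}\int_{-\ii\infty}^{\ii\infty}
\frac{H(s)-H_\cV(s)}{\Delta_\cV(-s)}\,\rho(-s)\,\mathrm ds .
\]
By statement 1), the integrand is holomorphic on the closed right
half-plane. It is $O(|s|^{-2})$ at infinity, so the integral vanishes. Since
$H_\cV$ is itself of the form $\rho/\Delta_\cV$, it is the orthogonal
projection of $H$ onto the space of these functions. Statement 2) follows.

\end{document}
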